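# Nonexpansive Quasiconcave Projections on $L^1$: Dual Representation and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Douglas, a linear nonexpansive projection of $L^1$ that fixes the constants is a conditional expectation, and so is determined by its range. We replace linearity with pointwise quasiconcavity. The range then consists of the integrable stopping times of a complete, right continuous filtration indexed by $\mathbb R$. For every such filtration we construct a family of these projections, indexed by equivalent probabilities, and give their dual representation on bounded random variables. Any other such projection with the same range is, at each single point, a limit of members of this family. The range determines the projection if and only if all bounded martingales are continuous, apart from at most one predictable binary jump of the filtration, after which no information arrives.

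## 1 Introduction

A map $\pi$ between lattices of random variables is quasiconcave if
$$\pi(\lambda X+(1-\lambda)Y)\ge \pi(X)\wedge\pi(Y),\qquad 0\le\lambda\le1 .$$
Frittelli and Maggis [9] studied such maps, in the mirrored quasiconvex form and with weights measurable for a $\sigma$-algebra $\mathcal G$. They represented those that are monotone, semicontinuous and regular (that is, local with respect to $\mathcal G$) through the conditional expectations $E_Q[\,\cdot\,|\mathcal G]$. In their theory the conditioning is given in advance. In the linear theory it can be deduced.

**Theorem 1 (Douglas [7]).** *A linear map $\pi:L^1\to L^1$ that is idempotent, nonexpansive and fixes the constants is the conditional expectation with respect to some $\sigma$-algebra.*

Every linear map is quasiconcave, so we ask which maps appear when *linear* is replaced by *quasiconcave* in Theorem 1. A lattice argument reduces the question to projections onto the stopping times of a filtration $(\mathcal G_t)_{t\in\mathbb R}$, in which the values of the random variables play the role of time. This paper is about the maps themselves.

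If all martingales are continuous there is exactly one such map:
$$\pi(X)=\inf\{t\in\mathbb R\mid E[X|\mathcal G_t]\le t\}. \tag{1}$$
For a constant filtration this is the conditional expectation. When there are jumps, the martingale can overshoot the barrier. Then (1) increases the mean and is no longer nonexpansive. For an arbitrary complete, right continuous filtration we prove three results.

- Every probability $Q$ whose density is bounded and bounded away from zero defines a nonexpansive quasiconcave projection $\Pi^Q$ onto the stopping times. On bounded variables it has a dual representation by the nonnegative $Q$-martingales that do not jump upwards at the moment of stopping (Theorem 4).
- At each single $X$, these maps approximate every nonexpansive quasiconcave projection with the same range. For bounded $X$ we identify the closure of the set of all possible values (Theorem 5).
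- The projection is unique exactly when the filtration is continuous up to one final, predictable coin toss (Theorem 7).

Theorem 1 was extended to $L^p$ by Andô [2], and to positive projections on ideals by Dodds, Huijsmans and de Pagter [6]. Pfanzagl [11] characterized conditional expectations without assuming additivity, and Dykstra [8] characterized the nonlinear conditional expectations given a $\sigma$-lattice. Berton, Doldi and Maggis [3] show that strictly monotone, continuous and consistent families of local nonlinear expectations, indexed by all sub-$\sigma$-algebras, are conditional certainty equivalents. Akian and Gaubert [1] describe the fixed points of convex, monotone, cash additive maps of $\mathbb R^n$. The closest uniqueness result is that of Bruck [4]: in a smooth Banach space, a set admits at most one sunny nonexpansive retraction. The space $L^1$ is not smooth, and Theorem 7 also tells exactly when Bruck's conclusion holds for the stopping times.

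Our construction uses fair insurance. Regard $X$ as a wealth that is consumed at unit rate until a stopping time $\tau$. A shortfall at $\tau$ may be insured, and the cumulated premium is the $Q$-compensator of the indemnity. Then $\Pi^Q(X)$ is the latest time that can be afforded. Quasiconcavity follows readily from this description. The delicate point, treated in the key Lemma 15, is that no wealth is left over.

Two examples show the two kinds of behaviour.

1. *Brownian information.* Let $\mathcal G_t$ be trivial for $t\le0$ and generated by a Brownian motion $B$ afterwards. The only projection is (1). For $x>0$ it sends $x+B_1$ to the first time at which $x+B_{t\wedge1}=t$.

2. *A single announcement.* Let $\mathcal G_t$ be trivial for $t<0$ and equal to $\mathcal F$ for $t\ge0$. For bounded $X$ with $E[X]>0$,
$$\Pi^Q(X)=\Big(X-k\,\frac{dQ}{d\mathbb P}\Big)^+, \tag{2}$$
where $k\ge0$ is chosen to preserve the mean. On three equally likely points, $(-3,3,3)$ is sent to $(0,\frac32,\frac32)$ when $Q=\mathbb P$, and to $(0,2,1)$ when the density is $(1,\frac23,\frac43)$. On two points the projection is unique.

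Section 2 gives the definitions and the statements. Section 3 collects the properties needed for the proofs, which are outlined and then carried out in Section 4. The key lemma and the reduction to stopping times are proved in the Appendix.

## 2 The dual representation

We work on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The expectation under $\mathbb P$ is $E$, and $\|\cdot\|$ is the norm of $L^1$. Relations between random variables, and statements about paths, hold almost surely.

**Definition 2.** A map $\pi:L^1\to L^1$ is

- **(PRO)** a projection fixing the constants if $\pi\circ\pi=\pi$ and $\pi(c)=c$ for all $c\in\mathbb R$;
- **(NEX)** nonexpansive if $\|\pi(X)-\pi(Y)\|\le\|X-Y\|$ for all $X,Y$;
- **(QCC)** quasiconcave if $\pi(\lambda X+(1-\lambda)Y)\ge\pi(X)\wedge\pi(Y)$ for all $X,Y$ and all constants $\lambda\in[0,1]$;
- **(SUN)** sunny if $\pi\big(\pi(X)+\lambda(X-\pi(X))\big)=\pi(X)$ for all $X$ and all $\lambda\ge0$.

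We call $\pi$ *admissible* if it satisfies (PRO), (NEX) and (QCC).

A *filtration* is an increasing, right continuous family $(\mathcal G_t)_{t\in\mathbb R}$ of sub-$\sigma$-algebras of $\mathcal F$ that contain the null sets. We write $\mathcal T$ for its integrable stopping times and $\mathcal T_b$ for the bounded ones. The set $\mathcal T$ is the closure of $\mathcal T_b$ in $L^1$. The following reduction is proved in Section 5.2.

**Proposition 3.** *The range of an admissible map is the set $\mathcal T$ of exactly one filtration.*

### 2.1 The representation theorem and its consequences

**Standing assumptions.** A filtration is fixed, and $\mathcal G_\infty=\bigvee_t\mathcal G_t$. Martingales are taken càdlàg, and are $\mathbb P$-martingales unless another measure is named. We put $M^X_t=E[X|\mathcal G_t]$. The general theory of processes [10, Chapter I] applies after the change of time $t\mapsto e^t$, with $\bigcap_t\mathcal G_t$ at the origin.

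Let $\mathcal Q$ be the set of probabilities $Q\sim\mathbb P$ for which $dQ/d\mathbb P$ and $d\mathbb P/dQ$ are bounded. For $Q\in\mathcal Q$ and $\tau\in\mathcal T_b$ define
$$\mathcal Z^Q(\tau)=\{Z_\tau\mid Z\text{ is a bounded nonnegative }Q\text{-martingale and }Z_\tau\le Z_{\tau-}\}.$$

**Theorem 4.** *For every $Q\in\mathcal Q$ there is an admissible and sunny map $\Pi^Q$ with range $\mathcal T$ such that, for all $X\in L^\infty$,*
$$\Pi^Q(X)=\max\big\{\tau\in\mathcal T_b\ \big|\ E[\zeta\tau]\le E[\zeta X]\ \text{ for all }\zeta\in\mathcal Z^Q(\tau)\big\}. \tag{3}$$

To describe the other projections, set for $X\in L^1$
$$\mathcal V(X)=\big\{\tau\in\mathcal T\ \big|\ E[\tau]=E[X],\ \text{ and }E[X-\tau|\mathcal G_t]\ge0\text{ on }\{\tau>t\}\text{ for every }t\big\}.$$

**Theorem 5.**

*(i) If $X\in L^\infty$, then $\mathcal V(X)$ is the closure in $L^1$ of $\{\Pi^Q(X)\mid Q\in\mathcal Q\}$.*

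*(ii) Let $\pi$ have range $\mathcal T$ and satisfy (PRO), (NEX), and either (QCC) or (SUN). Then $\pi(X)\in\mathcal V(X)$ and*
$$\inf_{Q\in\mathcal Q}\|\pi(X)-\Pi^Q(X)\|=0\qquad\text{for every }X\in L^1 .$$

**Definition 6.** The filtration is *continuous up to a final coin toss* if there are a predictable time $T$, with values in $(-\infty,+\infty]$, and an event $A\in\mathcal G_T$ such that every bounded martingale is continuous on $(-\infty,T)$ and
$$\mathcal G_\infty=\mathcal G_{T-}\vee\sigma(A).$$

The case $T\equiv+\infty$ is that of a filtration in which all bounded martingales are continuous.

**Theorem 7.** *The following are equivalent:*

*(a) exactly one admissible map has range $\mathcal T$;*

*(b) exactly one map satisfying (PRO), (NEX) and (SUN) has range $\mathcal T$;*

*(c) $\Pi^Q$ does not depend on $Q\in\mathcal Q$;*

*(d) the filtration is continuous up to a final coin toss.*

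Thus uniqueness fails for a Poisson filtration, for one throw of a die, and for two successive coin tosses.

**Corollary 8.** *Let $\pi$ be admissible with range $\mathcal T$, let $X\in L^1$, and put $\vartheta=\inf\{t\mid M^X_t\le t\}$. Then $\pi(X)\le\vartheta$. If $M^X$ has no negative jumps, then $\pi(X)=\vartheta$ and $\pi(X)=E[X|\mathcal G_{\pi(X)}]$.*

**Remark 9.** Suppose that an admissible map satisfies $\pi(X+c)=\pi(X)+c$ for all constants $c$. If $A\in\mathcal G_t$, then $t+\mathbf 1_{A^C}$ lies in the range, and hence so does $s+\mathbf 1_{A^C}$ for every $s$. The filtration is therefore constant, and by Corollary 8 the map is a conditional expectation. This recovers Theorem 1.

**Remark 10.** In Theorem 5(ii) the approximating probabilities depend on $X$. We do not claim that every admissible map is one of the $\Pi^Q$, nor that every element of $\mathcal V(X)$ is attained by an admissible map.

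## 3 Preliminary results

### 3.1 Properties of $\pi$

The link between nonexpansiveness and order, used here and in the proof of Theorem 4, is that of Crandall and Tartar [5].

**Lemma 11.** *If $\pi$ satisfies (PRO) and (NEX), then $E[\pi(X)]=E[X]$ and*
$$E[(\pi(X)-\pi(Y))^+]\le E[(X-Y)^+]. \tag{4}$$
*In particular $\pi$ is monotone, and each of the inequalities $\pi(X)\le X$ and $\pi(X)\ge X$ implies $\pi(X)=X$.*

**Proof.** We have $\|\pi(X)+c\|\le\|X+c\|$ for all $c\in\mathbb R$. For every $Y\in L^1$, $\|Y+c\|-|c|\to\pm E[Y]$ as $c\to\pm\infty$. Hence $\pi$ preserves the mean. Now (4) follows from $2x^+=|x|+x$. ∎

The next lemma adapts the variational inequality of [4]. It tests the norm only at points where it is smooth.

**Lemma 12.** *If $\pi$ is as in Theorem 5(ii), then $\pi(X)\in\mathcal V(X)$ for all $X\in L^1$.*

**Proof.** Let $\tau=\pi(X)$ and $X_\lambda=\tau+\lambda(X-\tau)$ for $0<\lambda\le1$. Both (QCC) and (SUN) give $\pi(X_\lambda)\ge\tau$. Take $A\in\mathcal G_t$ with $A\subseteq\{\tau>t\}$, and put
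$$\sigma=t\mathbf 1_A+\big((\tau\vee t)+1\big)\mathbf 1_{A^C}\in\mathcal T .$$
Since $\pi(\sigma)=\sigma$, inequality (4) yields
$$E[(\tau-\sigma)^+]\le E[(\pi(X_\lambda)-\sigma)^+]\le E\big[(\tau-\sigma+\lambda(X-\tau))^+\big].$$
We have $\tau>\sigma$ on $A$ and $\tau<\sigma$ on $A^C$. Subtract the left side, divide by $\lambda$, and let $\lambda\downarrow0$. Dominated convergence gives $E[(X-\tau)\mathbf 1_A]\ge0$. Finally, $E[\tau]=E[X]$ by Lemma 11. ∎

### 3.2 Properties of affordable times

Fix $Q\in\mathcal Q$, with density process $H$, and write $J^\tau_t=\mathbf 1_{\{\tau\le t\}}$. Let $\tau\in\mathcal T_b$, and let $I\ge0$ be integrable and $\mathcal G_\tau$-measurable. We denote by $K=K^{\tau,I}$ the $Q$-compensator of $IJ^\tau$. This is the unique predictable, càdlàg, nondecreasing, integrable process, null near $-\infty$, such that $IJ^\tau-K$ is a $Q$-martingale. It is constant after $\tau$. We use the following standard facts [10, Sections I.2 and I.3].

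- **(K1)** $K^{\tau,I}$ is additive, positively homogeneous and monotone in $I$, and $E_Q[K_\tau]=E_Q[I]$.
- **(K2)** If $F\ge0$ is bounded and predictable, then $\int F\,dK=K^{\tau,F_\tau I}$. If $\sigma\in\mathcal T_b$ and $\sigma\le\tau$, then $K_{\cdot\wedge\sigma}=K^{\sigma,I\mathbf 1_{\{\sigma=\tau\}}}$.
- **(K3)** The jumps of $K$ are exhausted by a sequence of predictable times. At a bounded predictable time $R$ we have $\Delta K_R=E_Q[I\mathbf 1_{\{\tau=R\}}|\mathcal G_{R-}]$.
- **(K4)** If $Z$ is a bounded $Q$-martingale, then $E_Q[Z_\tau K_\tau]=E_Q[\int Z_-\,dK]=E_Q[Z_{\tau-}I]$.

For $X\in L^\infty$ define
$$V_t=V^X_t=\frac{M^X_t-t}{H_t}=E_Q\Big[\frac{d\mathbb P}{dQ}X\,\Big|\,\mathcal G_t\Big]-t\,E_Q\Big[\frac{d\mathbb P}{dQ}\,\Big|\,\mathcal G_t\Big].$$
This is a càdlàg $Q$-supermartingale, bounded on bounded time intervals. For $\tau\in\mathcal T_b$, bounded $\mathcal G_\tau$-measurable $\zeta$, and bounded predictable times $R$,
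$$E_Q[\zeta V_\tau]=E[\zeta(X-\tau)],\qquad E_Q[V_R|\mathcal G_{R-}]=V_{R-}. \tag{5}$$

We say that $\tau\in\mathcal T_b$ is *affordable for $X$*, with *indemnity* $I$, if
$$V_\tau+I\ge K^{\tau,I}_\tau . \tag{6}$$

**Lemma 13.** *Let $\tau$ be affordable for $X\in L^\infty$, with indemnity $I$ and compensator $K$.*

*(i) $E[\tau]\le E[X]$.*

*(ii) Every $\sigma\in\mathcal T_b$ with $\sigma\le\tau$ is affordable for $X$. Moreover $K_t\le V_t$ for all $t<\tau$, and $\tau\le\operatorname{ess\,sup}X$.*

*(iii) The maximum of two affordable times is affordable.*

**Proof.** (i) Take $Q$-expectations in (6), and use (5) and (K1).

(ii) The $Q$-supermartingale $V+IJ^\tau-K$ is nonnegative at $\tau$, and hence at $\sigma$:
$$V_\sigma+I\mathbf 1_{\{\sigma=\tau\}}\ge K_\sigma .$$
By (K2), $\sigma$ is affordable. Taking $\sigma=\tau\wedge t$ for rational $t$, and using right continuity, we get $K_t\le V_t$ for all $t<\tau$. In particular $t\le M^X_t$ for $t<\tau$, which gives the last claim.

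(iii) Let $\tau_1,\tau_2$ be affordable, with indemnities $I_1,I_2$ and compensators $K^1,K^2$. Put $\sigma=\tau_1\wedge\tau_2$, $\bar\tau=\tau_1\vee\tau_2$, and
$$I_0=(I_1\wedge I_2)\mathbf 1_{\{\tau_1=\tau_2\}},\qquad \bar I=I_0+I_1\mathbf 1_{\{\tau_1>\tau_2\}}+I_2\mathbf 1_{\{\tau_2>\tau_1\}}.$$
Since $\bar IJ^{\bar\tau}=I_0J^\sigma+\sum_{i}I_i(J^{\tau_i}-J^{\tau_i}_{\cdot\wedge\sigma})$, the compensator of this process is
$$\bar K=K^{\sigma,I_0}+\sum_{i=1,2}(K^i-K^i_{\cdot\wedge\sigma}).$$
By (K1) and (K2), $K^{\sigma,I_0}\le K^i_{\cdot\wedge\sigma}$ for $i=1,2$. On $\{\bar\tau=\tau_i\}$ the summand with the other index vanishes, so $\bar K_{\bar\tau}\le K^i_{\tau_i}$ there. At each $\omega$ there is an index $i$ for which both $\bar\tau=\tau_i$ and $\bar I=I_i$. Therefore $V_{\bar\tau}+\bar I\ge\bar K_{\bar\tau}$. ∎

### 3.3 On the set $\mathcal V(X)$

We call $(\tau,D)$ a *debt pair* if $\tau\in\mathcal T_b$ and $D$ is a bounded martingale with mean zero, nonnegative on $(-\infty,\tau)$ and constant on $[\tau,\infty)$. Every debt pair satisfies $\tau\in\mathcal V(\tau+D_\tau)$.

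**Lemma 14.** *(i) For $X\in L^1$, the set $\mathcal V(X)$ is closed. If $\tau\in\mathcal V(X)$, then $M^{X-\tau}_t\ge0$ for all $t<\tau$.*

*(ii) Let $a\le X\le b$, let $\tau\in\mathcal V(X)$, and put $D=M^{X-\tau}_{\cdot\wedge\tau}$. Then $a\le\tau\le b$, $D=0$ on $(-\infty,a]$, and $(\tau,D)$ is a debt pair.*

**Proof.** (i) Let $\tau_n\in\mathcal V(X)$ converge to $\tau$, and fix $t$. Along a subsequence, $\tau_n$ and $E[\tau_n|\mathcal G_t]$ converge almost surely. On $\{\tau>t\}$ we eventually have $\tau_n>t$, so the defining inequality passes to the limit. The second claim follows from right continuity.

(ii) The inequality $E[(X-\tau)\mathbf 1_{\{\tau>b\}}]\ge0$ forces $\tau\le b$. We have $D_a\ge0$ on $\{\tau>a\}$, and $D_a=M^X_\tau-\tau\ge a-\tau$ on $\{\tau\le a\}$. Since $E[D_a]=0$, it follows that $D_a=0$ and $\tau\ge a$. The remaining claims follow from this and (i). ∎

## 4 Proof of the main results

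### 4.1 Outline of the proof

**I.** We define $\Pi^Q(X)$ as the largest affordable time. Lemma 13 gives quasiconcavity, and the key lemma shows that the mean is preserved. Formula (3) follows by separation, because (K4) identifies the dual cone of the insurance contracts.

**II.** An element of $\mathcal V(X)$ comes with a debt $D$. We factor the submartingale $\varepsilon+D^+$ into a martingale and a predictable increasing process, by the multiplicative decomposition of Yoeurp and Meyer [12]. The martingale supplies the probability $Q$, and the increasing process supplies the premium.

**III.** Uniqueness then forces every debt to be predictable and nondecreasing before $\tau$. A positive debt can be multiplied by any positive martingale, so no information may arrive once a debt has been incurred. This leads to Definition 6.

### 4.2 Details

The following key lemma is proved in Section 5.1.

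**Lemma 15.** *Let $Q\in\mathcal Q$ and $X\in L^\infty$. There is a largest affordable time $\tau$, and it has a bounded indemnity $I$ for which*
$$V_\tau+I=K^{\tau,I}_\tau. \tag{7}$$
*In particular $E[\tau]=E[X]$.*

**Proof of Theorem 4.** For $X\in L^\infty$, let $\Pi(X)$ be the time given by Lemma 15. For $\tau\in\mathcal T_b$ put
$$\mathcal C_\tau=\big\{\eta\in L^\infty\ \big|\ E[\eta|\mathcal G_\tau]\ge H_\tau(K^{\tau,I}_\tau-I)\ \text{ for some integrable }\mathcal G_\tau\text{-measurable }I\ge0\big\}.$$
By (K1), this is a convex cone containing $L^\infty_+$. By (6) and Lemma 13(ii),
$$\Pi(X)\ge\tau\iff X-\tau\in\mathcal C_\tau. \tag{8}$$

It follows that $\Pi$ is monotone. Applying (8) with $\tau=\Pi(X)\wedge\Pi(Y)$ gives (QCC). It also follows that $\Pi(\tau)\ge\tau$ for $\tau\in\mathcal T_b$, and that $\Pi\big(\Pi(X)+\lambda(X-\Pi(X))\big)\ge\Pi(X)$ for $\lambda\ge0$. Both are equalities, because $\Pi$ preserves the mean. Moreover
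$$E[(\Pi(X)-\Pi(Y))^+]\le E[\Pi(X\vee Y)-\Pi(Y)]=E[(X-Y)^+],$$
so $\Pi$ is nonexpansive. Its continuous extension $\Pi^Q$ to $L^1$ is admissible and sunny, and has range $\mathcal T$.

It remains to prove (3). If $\tau$ is affordable for $X$ and $\zeta=Z_\tau\in\mathcal Z^Q(\tau)$, then (5), (6) and (K4) give
$$E[\zeta(X-\tau)]\ge E_Q[Z_\tau(K_\tau-I)]=E_Q[(Z_{\tau-}-Z_\tau)I]\ge0 .$$

Suppose now that $\tau\in\mathcal T_b$ is not affordable for $X$. By (8) and the continuity of $\Pi$, the point $X-\tau$ lies outside the $L^1$-closure of $\mathcal C_\tau$. The Hahn–Banach theorem gives $\zeta\in L^\infty$ such that
$$E[\zeta(X-\tau)]<0\le E[\zeta\eta]\qquad\text{for all }\eta\in\mathcal C_\tau .$$
The cone contains $L^\infty_+$ and $\pm(\zeta-E[\zeta|\mathcal G_\tau])$. Hence $\zeta$ is nonnegative and $\mathcal G_\tau$-measurable.

Put $Z_t=E_Q[\zeta|\mathcal G_t]$ and $\hat K=K^{\tau,1}$. Let $I$ be the indicator of $\{Z_\tau>Z_{\tau-},\ \hat K_\tau\le n\}$. By (K1) and (K2),
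$$K^{\tau,I}\le\int\mathbf 1_{\{\hat K\le n\}}\,d\hat K\le n .$$
Thus $\eta=H_\tau(K^{\tau,I}_\tau-I)$ is bounded and belongs to $\mathcal C_\tau$. By (K4),
$$0\le E[\zeta\eta]=E_Q[(Z_{\tau-}-Z_\tau)I],$$
which forces $I=0$. Letting $n\to\infty$, we obtain $\zeta\in\mathcal Z^Q(\tau)$. The set in (3) is therefore exactly the set of affordable times. ∎

**Remark 16.** We can now verify (2). Put $h=dQ/d\mathbb P$, and let $\tau=(X-kh)^+$ have mean $E[X]$. The indemnity $I=(k-X/h)^+$ vanishes outside $\{\tau=0\}$, and $E_Q[I]=k$. Hence $K^{\tau,I}=kJ^0$ and $V_\tau=(X/h)\wedge k=k-I$. So $\tau$ is affordable and has the mean of $X$, which gives $\tau=\Pi^Q(X)$.

**Proof of Theorem 5.** (i) By Theorem 4 and Lemmas 12 and 14, the set $\mathcal V(X)$ is closed and contains every $\Pi^Q(X)$. Conversely, let $\tau\in\mathcal V(X)$, take $a$ and $D$ from Lemma 14(ii), and fix $\varepsilon>0$. Put
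$$U=\varepsilon+D^+=\varepsilon+D+D_\tau^-J^\tau ,$$
where $D_\tau^-$ is the negative part of $D_\tau$. Let $\Lambda$ be the $\mathbb P$-compensator of $D^-_\tau J^\tau$, so that $U-\Lambda$ is a martingale.

Let $G$ be the solution of $dG=(G_-/U_-)\,d\Lambda$ with $G=\varepsilon$ on $(-\infty,a]$. This Doléans exponential is finite, predictable and nondecreasing. Define $N=U/G$. Integration by parts, with the predictable finite variation process $1/G$, gives
$$dN=\frac{dU}{G}+U_-\,d\Big(\frac1G\Big)=\frac{dU-d\Lambda}{G}.$$
Thus $N$ is a local martingale. Since $0<N\le U/\varepsilon$ and $N_a=1$, it is a bounded martingale with mean one.

The process $G$ is predictable and càdlàg, hence locally bounded. We can therefore choose a stopping time $\sigma$ with $a\le\sigma\le\tau$ such that $G_\sigma$ is bounded and $\|D_\tau-D_\sigma\|\le\varepsilon$. Then $dQ/d\mathbb P=N_\sigma$ defines an element of $\mathcal Q$, with density process $H=N_{\cdot\wedge\sigma}$.

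Put $I=D_\sigma^-/N_\sigma$, which vanishes outside $\{\sigma=\tau\}$. From $NG=U$ we obtain
$$H_t\,\big(G_{t\wedge\sigma}-\varepsilon-IJ^\tau_t\big)=D_{t\wedge\sigma}+\varepsilon(1-H_t). \tag{9}$$
The right side is a $\mathbb P$-martingale, so the bracket on the left is a $Q$-martingale. Hence $K^{\tau,I}=G_{\cdot\wedge\sigma}-\varepsilon$.

Now consider the bounded random variable
$$X'=X-D_\tau+D_\sigma+\varepsilon(1-H_\tau).$$
Since $E[X-\tau|\mathcal G_\tau]=D_\tau$, identity (9) at time $\tau$ reads $V^{X'}_\tau=K^{\tau,I}_\tau-I$. So $\tau$ is affordable for $X'$. As $E[X']=E[\tau]$, we get $\Pi^Q(X')=\tau$. Therefore
$$\|\Pi^Q(X)-\tau\|\le\|X-X'\|\le3\varepsilon .$$

(ii) The first claim is Lemma 12. For bounded $X$, the second follows from (i). It extends to $L^1$ because $\pi$ and all the $\Pi^Q$ are nonexpansive. ∎

**Proof of Theorem 7.** By Theorem 4, each of (a) and (b) implies (c). By Theorem 5(i), (c) implies
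$$\mathcal V(X)=\{\Pi^{\mathbb P}(X)\}\qquad\text{for all }X\in L^\infty. \tag{10}$$
By Lemma 12 and continuity, (10) implies (a) and (b). It remains to show that (10) is equivalent to (d). From here on $Q=\mathbb P$.

*(d) implies (10).* Let $X$ be bounded, let $\tau\in\mathcal V(X)$, and take $D$ from Lemma 14(ii). Let $(T_n)$ announce $T$. Each martingale $D_{\cdot\wedge T_n}$ is continuous, and hence nonnegative. Having mean zero, it vanishes. Since $\mathcal G_\infty=\mathcal G_T$, we get
$$D=\xi J^T,\qquad\text{where }\xi=D_\tau\text{ and }E[\xi|\mathcal G_{T-}]=0 .$$

Put $p=\mathbb P(A|\mathcal G_{T-})$. Then $\xi=\gamma(\mathbf 1_A-p)$ for a $\mathcal G_{T-}$-measurable $\gamma$, which we take to be zero outside $\{0<p<1\}$. Define
$$k=\max\{\gamma(1-p),\,-\gamma p\}.$$
This variable is nonnegative, bounded and $\mathcal G_{T-}$-measurable. It satisfies $\xi\le k$, with equality on $\{\xi\ge0\}$.

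On $\{\xi<0\}$ we have $T=\tau$, because $D$ is nonnegative before $\tau$ and constant afterwards. Hence $I=k-\xi$ is nonnegative and $\mathcal G_\tau$-measurable, and $D=kJ^T-IJ^\tau$. Thus $K^{\tau,I}=kJ^T$, and $V_\tau=D_\tau=K^{\tau,I}_\tau-I$. So $\tau$ is affordable. It has the mean of $X$, and therefore equals $\Pi^{\mathbb P}(X)$.

*(10) implies (d).* If $(\tau,D)$ is a debt pair, then $\tau=\Pi^{\mathbb P}(\tau+D_\tau)$. By (7), $D_\tau=K_\tau-I$, so the martingales $D$ and $K-IJ^\tau$ coincide. Thus:

$(\ast)$ *For every debt pair $(\tau,D)$, the process $D$ agrees on $(-\infty,\tau)$ with a predictable nondecreasing process $K$.*

*Step 1. If $(\sigma,D)$ is a debt pair, then on $F=\{D_\sigma>0\}$ every bounded martingale $N$ is constant after $\sigma$.*

We may assume $|N|\le\frac12$. Take a constant $u>\sigma$, and put
$$\tau=u\mathbf 1_F+\sigma\mathbf 1_{F^C},\qquad D'_t=D_t+D_\sigma^+(N_{t\wedge u}-N_{t\wedge\sigma}).$$
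Then $(\tau,D')$ is a debt pair. By $(\ast)$, $\mathbf 1_F(N_t-N_{t\wedge\sigma})\ge0$ for $t<u$. This variable has mean zero, so it vanishes. Now let $u\to\infty$.

*Step 2. Every totally inaccessible time is infinite.*

Suppose that $R$ is totally inaccessible and finite with positive probability. Restricting it to $\{-n<R\le n\}$, we may assume that it takes values in $(-n,n]\cup\{+\infty\}$. The compensator $\Lambda$ of $J^R$ is continuous and not identically zero. Restricting $R$ further to $\{\Lambda_R\le1\}$ replaces $\Lambda$ by $\Lambda\wedge1$. So we may assume that the martingale $N=\Lambda-J^R$ is bounded.

For rational $t$, apply Step 1 to the debt pair $(R\wedge t,N_{\cdot\wedge t})$. On $\{R>t,\ \Lambda_t>0\}$ the martingale $N$ is constant after $t$, and hence so is the continuous process $\Lambda$. On $\{R\le t\}$ the process $\Lambda$ is also constant after $t$. Thus $\Lambda_t\in\{0,\Lambda_n\}$ for all rational $t$. Since $\Lambda$ is continuous and $\Lambda_{-n}=0$, we get $\Lambda\equiv0$, a contradiction.

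*Step 3. For every bounded martingale $N$, the set $\{\Delta N\ne0\}$ is the graph of a predictable time $T_N$. After $T_N$ all bounded martingales are constant.*

By Step 2, the jumps of $N$ are covered by the graphs of countably many bounded predictable times. Let $R$ be one of them and put $\xi=\Delta N_R$, so that $E[\xi|\mathcal G_{R-}]=0$. Apply Step 1 to the debt pairs $(R,\pm\xi J^R)$. It shows that on $\{\xi\ne0\}$ every bounded martingale is constant after $R$.

Next apply $(\ast)$ to the debt pair $(R+\mathbf 1_{\{\xi\ge0\}},\,\xi J^R)$. It gives $\xi=K_R$ on $\{\xi\ge0\}$, where $K_R$ is $\mathcal G_{R-}$-measurable. On $\{K_R>0\}$ we therefore have $\xi\ne0$. On $\{K_R\le0\}$ we have $\xi\le0$, and hence $\xi=0$. So $\{\xi\ne0\}\in\mathcal G_{R-}$.

It follows that $\{\Delta N\neq0\}$ is a predictable set with at most one point on each path. Such a set is the graph of a predictable time.

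*Step 4. Construction of $T$ and $A$.*

By Step 3, $T_N=T_{N'}$ wherever both are finite. Choose bounded martingales $N^j$ such that $\bigcup_j\{T_{N^j}<\infty\}$ has the largest possible probability, and put $T=\inf_jT_{N^j}$. The graph of $T$ is the union of the graphs of the $T_{N^j}$. Hence $T$ is predictable and $T>-\infty$. Every bounded martingale is continuous before $T$ and constant after $T$. In particular $\mathcal G_\infty=\mathcal G_T$.

Partition $\{T<\infty\}$ into sets $B_j\in\mathcal G_{T-}$ on which $T=T_{N^j}$, and put
$$A=\bigcup_j\big(B_j\cap\{\Delta N^j_T>0\}\big).$$
On $B_j$ the jump $\Delta N^j_T$ is nonzero and has conditional mean zero. Hence $0<\mathbb P(A|\mathcal G_{T-})<1$ on $\{T<\infty\}$.

Let $\eta$ be bounded and $\mathcal G_\infty$-measurable, and put $\xi=\eta-E[\eta\,|\,\mathcal G_{T-}\vee\sigma(A)]$. Then $\xi=0$ on $\{T=\infty\}$, where $\mathcal G_{T-}$ and $\mathcal G_\infty$ agree. For $F=A$ or $F=A^C$, the process $\xi\mathbf 1_FJ^T$ is a bounded martingale. By Step 3, the event $\{\xi\mathbf 1_F\ne0\}$ belongs to $\mathcal G_{T-}$. It is contained in $F\cap\{T<\infty\}$, and $\mathbb P(F|\mathcal G_{T-})<1$ there, so it is null. Hence $\xi=0$, and $\mathcal G_\infty=\mathcal G_{T-}\vee\sigma(A)$. ∎

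**Proof of Corollary 8.** The martingale $M^X$ has finite limits at $\pm\infty$. So $\vartheta$ is finite, and $M^X_\vartheta\le\vartheta$ by right continuity. Let $\tau=\pi(X)$. On the event $\{\vartheta<\tau\}\in\mathcal G_\vartheta$, Lemmas 12 and 14(i) give
$$\vartheta\ge M^X_\vartheta\ge E[\tau|\mathcal G_\vartheta]>\vartheta .$$
This event is therefore null. If $M^X$ has no negative jumps, then $M^X_\vartheta=\vartheta$. Hence $E[\vartheta]=E[X]=E[\tau]$, and $\tau=\vartheta$. ∎

## 5 Appendix

### 5.1 Proof of the key Lemma 15

Let $a\le X\le b$, and choose $C$ such that $|V|\le C$ on $[a-1,b+1]$. The constant $a$ is affordable, with indemnity zero. By Lemma 13, the essential supremum $\tau$ of the affordable times satisfies $a\le\tau\le b$, and is the limit of an increasing sequence of affordable times. In particular $\tau\in\mathcal T_b$.

*Step 1. The time $\tau$ is affordable.* Define
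$$I^0=0,\qquad K^n=K^{\tau,I^n},\qquad I^{n+1}=(K^n_\tau-V_\tau)^+ .$$
The variables $I^n$ are integrable, and they increase with $n$ by (K1).

Let $\sigma$ be affordable, with indemnity $I'$ and compensator $K'$. We claim that $I^n\mathbf 1_{\{\sigma=\tau\}}\le I'$ for all $n$. This is clear for $n=0$. If it holds for $n$, then $K^n_{\cdot\wedge\sigma}\le K'$ by (K1) and (K2). On $\{\sigma=\tau\}$ we then have $I^{n+1}\le(K'_\sigma-V_\sigma)^+\le I'$, which proves the claim.

By Lemma 13(ii), it follows that $K^n\le K'\le V$ before $\sigma$. Letting $\sigma$ increase to $\tau$, we get $K^n\le V$ before $\tau$. Hence
$$K^n_{\tau-}\le V_{\tau-}\qquad\text{for all }n. \tag{11}$$

We show by induction that $K^n_\tau\le C$. Again the case $n=0$ is clear. If the bound holds for $n$, then $I^{n+1}\le C-V_\tau$. For a predictable time $R$ with values in $[a,b+1]$, (K3) and (5) give
$$\Delta K^{n+1}_R\le E_Q[C-V_R|\mathcal G_{R-}]=C-V_{R-}.$$
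Countably many such times cover the jumps of $K^{n+1}$, so $\Delta K^{n+1}_\tau\le C-V_{\tau-}$. Together with (11), this gives $K^{n+1}_\tau\le C$.

Consequently $I^n$ increases to a limit $I\le2C$. Put $K=K^{\tau,I}$. By (K1), $K^n_\tau$ increases to $K_\tau$, and therefore
$$I=(K_\tau-V_\tau)^+ . \tag{12}$$
Thus $\tau$ is affordable.

*Step 2. Nothing is left over.* By (12), identity (7) holds if $V_\tau\le K_\tau$. Suppose instead that
$$B=\{V_\tau-K_\tau>2\delta\}\in\mathcal G_\tau$$
has positive probability for some $\delta>0$. Note that $I=0$ on $B$. Put
$$\rho=\inf\{t>\tau\mid V_t\le V_\tau-\delta\}\wedge(b+1),\qquad L=K^{\rho,\,2C\mathbf 1_B}.$$
By right continuity $\rho>\tau$, and then $L_\tau=0$ by (K2).

The time $\theta=\inf\{t\mid L_t\ge\delta\}\wedge(b+1)$ is predictable and strictly greater than $\tau$. From a sequence announcing it, choose a stopping time $\theta'<\theta$ with $\mathbb P(B\cap\{\theta'>\tau\})>0$. Define
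$$\sigma=\big(\rho\wedge(\theta'\vee\tau)\big)\mathbf 1_B+\tau\mathbf 1_{B^C},\qquad I'=I+2C\,\mathbf 1_{B\cap\{\sigma=\rho\}}.$$
Then $I'J^\sigma=IJ^\tau+2C\mathbf 1_BJ^\rho_{\cdot\wedge\sigma}$, and so $K^{\sigma,I'}_\sigma=K_\tau+L_\sigma$.

On $B^C$, condition (6) for $(\sigma,I')$ is the same as for $(\tau,I)$. On $B$ we have $\sigma<\theta$, so that
$$K_\tau+L_\sigma<V_\tau-\delta\le V_\sigma+I' .$$
For $\sigma<\rho$ the last inequality follows from the definition of $\rho$. For $\sigma=\rho$ it follows from $I'=2C$.

Hence $\sigma$ is affordable, and it exceeds $\tau$ with positive probability. This contradicts the definition of $\tau$ and proves (7). Taking $Q$-expectations in (7) gives $E[\tau]=E[X]$. ∎

### 5.2 On the range of an admissible map

**Proof of Proposition 3.** Let $S$ be the range of $\pi$, which is also its set of fixed points. It is closed and contains the constants. For $Y,Y'\in S$, monotonicity gives $\pi(Y\vee Y')\ge Y\vee Y'$ and $\pi(Y\wedge Y')\le Y\wedge Y'$. By Lemma 11, $S$ is therefore a lattice. We write $[x,y]_A=x\mathbf 1_A+y\mathbf 1_{A^C}$.

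*Step 1. If $Y\in S$ is bounded and $A=\{Y<c\}$, then $[x,y]_A\in S$ whenever $c\le x\le y$.*

Take a constant $b\ge Y\vee y$, and put $X=Y\mathbf 1_A+b\mathbf 1_{A^C}$. Then $Y\le\pi(X)\le b$. Fix $s<c$, and choose $\lambda\in(0,1)$ with $(1-\lambda)s+\lambda b\le c$. Put
$$W=\pi(X)\wedge s\in S,\qquad X'=\big((1-\lambda)W+\lambda X\big)\vee Y .$$
By (QCC) and monotonicity, $\pi(X')\ge W\vee Y$. Checking separately on $A$ and on $A^C$, we also have $W\vee Y\ge X'$. By Lemma 11, $X'=W\vee Y$.

On $\{Y<s\}$ this equality reads $(1-\lambda)W+\lambda Y=W$. So $W=Y$ there, and hence $\pi(X)=Y$ there. Letting $s\uparrow c$, we get $\pi(X)=Y$ on $A$. Thus $\pi(X)\le X$, and $X\in S$. Finally, $[x,y]_A=(X\vee x)\wedge y$.

*Step 2. For the same $A$, we have $X=[x,y]_A\in S$ whenever $c\le y<x$.*

Let $\varepsilon>0$ and $W=[c,y+\varepsilon]_A\in S$. By Step 1, $(1-\lambda)W+\lambda X\in S$ for small $\lambda>0$. On $A^C$, (QCC) then gives
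$$y+(1-\lambda)\varepsilon\ge(y+\varepsilon)\wedge\pi(X),$$
so $\pi(X)<y+\varepsilon$ there. Also $\pi(X)\le x$ everywhere. Hence $\pi(X)\le X$, and $X\in S$.

*Step 3. The filtration.* Define
$$\mathcal G_t=\{A\in\mathcal F\mid [x,y]_A\in S\text{ for all }x,y\ge t\}.$$
Since $S$ is a closed lattice containing the constants, these are $\sigma$-algebras containing the null sets, and they form an increasing, right continuous family.

If $Y\in S$, Steps 1 and 2 applied to $(Y\vee(t-1))\wedge t$ give $\{Y<t\}\in\mathcal G_t$. So $Y\in\mathcal T$. Conversely, a bounded stopping time $\tau<b$ is the infimum of the elements $[q,b]_{\{\tau\le q\}}$ of $S$, over the rationals $q\le b$. Hence $\mathcal T_b\subseteq S$, and $S=\mathcal T$ because $S$ is closed.

The filtration is unique because $A\in\mathcal G_t$ if and only if $[t,t+1]_A$ is a stopping time. ∎
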